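# How pure attention loses rank: the exact rate of every singular value

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Cordonnier and Loukas bounded the distance of a pure self-attention network's output from a matrix with identical rows. For small weights and inputs, their bound decays doubly exponentially with the depth $L$. We replace it by two exact results. First, we determine the worst-case token diameter at every depth, with no smallness assumption. Second, for Gaussian weights we find the almost sure asymptotics of the singular values of the centered output whenever collapse occurs. The largest satisfies $\log\sigma_1=-G\,3^L+O(\log L)$ with $0<G<\infty$, so the cubic rate is exact. The others obey a law set by the number of heads $H$. With one head, $\log(\sigma_1/\sigma_k)$ grows like $3^L$. With two or more, it grows like an explicit constant times $L^{\lceil\log_H k\rceil}$.

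## 1 Introduction

A self-attention network (SAN) is a transformer stripped of its skip connections, multi-layer perceptrons (MLPs) and normalization. Such networks tend to make all tokens equal. The main theorem of Dong, Cordonnier and Loukas [DCL21] measures this through the residual, the part of the output that varies across tokens. For $L$ layers of $H$ heads, it states that
$$
\|\mathrm{res}(X^L)\|_{1,\infty}\le\Big(\frac{4\gamma\beta H}{\sqrt{d_{qk}}}\Big)^{\frac{3^L-1}{2}}\|\mathrm{res}(X)\|_{1,\infty}^{3^L}.\tag{1}
$$
Here $\|\cdot\|_{1,\infty}=\sqrt{\|\cdot\|_1\|\cdot\|_\infty}$, the number $\beta$ bounds a product of weight norms, and $\gamma$ depends on the attention scores. The centered scores must also vary by at most $1.256$ within each row.

This leaves three questions. What is the true bound outside the small regime? Is the exponent $3^L$ the actual behavior of a typical network? And, since a norm sees only the largest singular value, how are the other dimensions lost? To our knowledge, later work (§4) gives neither a matching lower bound for typical weights nor the depth asymptotics of the smaller singular values.

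We make three contributions. (1) We compute the exact worst case for inputs and weights of any size, with no $\gamma$ and no dependence on sequence length. (2) For Gaussian weights, we turn (1) into an almost sure asymptotic equality and extend it to the whole spectrum. This is our main result. (3) We show when Gaussian networks collapse on every input, and we give an attained lower bound for networks with skip connections.

**Notation.** The input $X\in\mathbb R^{n\times d}$, $n\ge2$, has rows $x_i^\top$. We set $\Pi=I-\mathbf 1\mathbf 1^\top/n$ and $\mathrm{res}(X)=\Pi X$. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $\|\cdot\|=\sigma_1$. The length of a standard Gaussian vector in $\mathbb R^m$ is denoted $\chi_m$.

## 2 Attention loses rank at an exactly cubic rate

We use the model of [DCL21]. A layer computes
$$
\mathrm{SA}(X)=\sum_{h=1}^H P_hXW_h+\mathbf 1b^\top,\qquad
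P_h=\mathrm{softmax}\Big(\frac{(XW_{Q,h}+\mathbf 1b_{Q,h}^\top)(XW_{K,h}+\mathbf 1b_{K,h}^\top)^\top}{\sqrt{d_{qk}}}\Big),
$$
where softmax acts on rows and $W_h=W_{V,h}W_{O,h}^\top$. Write $W_{QK,h}=W_{Q,h}W_{K,h}^\top$. Each layer has its own weights. The output of layer $l$ is $X^l$, with $X^0=X$, and $R^l=\mathrm{res}(X^l)$.

We treat the worst case in §2.1, a single random layer in §2.2, and deep random networks in §2.3. Complete proofs are in the Appendix.

### 2.1 The exact worst case

Fix any norm $|\cdot|$ on $\mathbb R^d$ and let $\mathrm{diam}(X)=\max_{i,j}|x_i-x_j|$. Given positive numbers $\kappa_h,\nu_h$, call a network *admissible* if every layer satisfies
$$
|u^\top W_{QK,h}v|\le\kappa_h\sqrt{d_{qk}}\,|u||v|,\qquad |W_h^\top u|\le\nu_h|u|\qquad\text{for all }u,v,h.
$$
Biases are unrestricted. Define
$$
\Phi(D)=D\sum_h\nu_h\tanh\frac{\kappa_hD^2}{4},\qquad \eta=\frac14\sum_h\kappa_h\nu_h .
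$$

**Theorem 2.1.** *For every admissible SAN and every input,*
$$
\mathrm{diam}(X^L)\le\Phi^{\circ L}(\mathrm{diam}\,X)\le\eta^{\frac{3^L-1}{2}}(\mathrm{diam}\,X)^{3^L}.
$$
*For every $n\ge2$ and $D>0$, some admissible SAN and some input of diameter $D$ attain the first inequality at every depth.*

If $\sqrt{d_{qk}}\,\kappa_h\nu_h\le\beta$, then $\eta\le\beta H/(4\sqrt{d_{qk}})$. Thus, when the residual is measured by the diameter, $1/4$ takes the place of $4\gamma$. It is optimal because $\Phi(D)\sim\eta D^3$ as $D\to0$. A comparison in the norm of (1) is in §A.1.

The theorem also gives the exact region of guaranteed collapse, since $\Phi(D)/D$ increases strictly from $0$ to $\sum_h\nu_h$. If $\sum_h\nu_h\le1$, every input collapses doubly exponentially, however large the $\kappa_h$ are. Otherwise, collapse is guaranteed precisely for diameters below the positive fixed point of $\Phi$.

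### 2.2 What one random layer does to the spectrum

A *Gaussian SAN* has zero biases and head dimension $d_{qk}=d_v=p$ with $Hp\ge d$. The usual choice is $Hp=d$. All entries of the $d\times p$ matrices $W_{Q,h},W_{K,h},W_{V,h},W_{O,h}$, over all layers, are independent centered Gaussians. Their standard deviations $s_Q,s_K,s_V,s_O>0$ are arbitrary.

Let $R=\mathrm{res}(X)$, and let $W_Q,W_O\in\mathbb R^{d\times Hp}$ concatenate the query and output matrices of the heads. The leading term of the next residual is $RM$, where
$$
M=W_QBW_O^\top,\qquad B=\frac1{n\sqrt p}\,\mathrm{blockdiag}\big(W_{K,h}^\top R^\top R\,W_{V,h}\big)_{h\le H}.\tag{2}
$$
Call a random variable $\xi$ *tame* if $\mathbb P(|\xi|>t)\le Ce^{-ct}$ for all $t>0$. Here and below, $C,c>0$ depend only on $n,d,p,H$ and the four standard deviations.

**Lemma 2.2.** *Fix $R$ and a matrix $Y$ with $d$ columns and at most $n$ rows. For $k\le\min(\operatorname{rank}R,\operatorname{rank}Y)$, the variable*
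$$
\log\sigma_k(YM)-\log\sigma_k(Y)-2\log\sigma_{\lceil k/H\rceil}(R)
$$
*is tame.*

The reason is that each head holds its own copy of $R^\top R$, so each squared singular value appears $H$ times in $B$. Taking $Y=R$ gives the rule $\sigma_k\mapsto\sigma_k\,\sigma_{\lceil k/H\rceil}^2$. Its first instance is the cubic rate.

### 2.3 Exact asymptotics for deep networks

Let $\mathcal C=\{R^l\to0\}$ be the event of collapse, and call $s=s_Vs_O\sqrt{dHp}$ the *value gain*.

**Proposition 2.3.** *In a Gaussian SAN, $\mathbb P(\mathcal C)>0$ for every input, and $\mathbb P(\mathcal C)\to1$ as $\|\mathrm{res}(X)\|\to0$. If $s<\exp(-\sqrt{2\log n/d})$, then $\mathbb P(\mathcal C)=1$ for every input and all $s_Q,s_K$.*

The main theorem uses the following constants. Take independent standard Gaussian matrices $\Gamma\in\mathbb R^{H\times H}$ and $\Gamma'\in\mathbb R^{H\times d}$. Independently, let $b_1,\dots,b_H$ be i.i.d., each a product of two independent $\chi_p$ variables. For $m\le\min(H,d)$, set
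$$
\lambda_m=\mathbb E\log\big(\text{distance of row $m$ of }\Gamma\,\mathrm{diag}(b)\,\Gamma'\text{ from the span of the earlier rows}\big).
$$

**Theorem 2.4 (Main result).** *Consider a Gaussian SAN and any input with $r_0=\operatorname{rank}\mathrm{res}(X)\ge1$. Almost surely on $\mathcal C$, the following hold as $L\to\infty$.*

*(a) There is a random $G\in(0,\infty)$ such that*
$$\log\sigma_1(R^L)=-G\,3^L+O(\log L).$$

*(b) If $H=1$ and $2\le k\le r_0$, then $3^{-L}\log\big(\sigma_1(R^L)/\sigma_k(R^L)\big)$ has a finite, strictly positive limit.*

*(c) If $H\ge2$ and $2\le k\le r_0$, put $j=\lceil\log_Hk\rceil$ and $m=\lceil k/H^{j-1}\rceil\in\{2,\dots,H\}$. Then $\lambda_1>\lambda_m$ and*
$$
\log\frac{\sigma_1(R^L)}{\sigma_k(R^L)}=\Big(\frac{2^{j-1}}{j!}(\lambda_1-\lambda_m)+o(1)\Big)L^{j}.
$$

The implied constants may be random. For tokens in general position, $r_0=\min(n-1,d)$, so every nonzero singular value is covered. Part (a) also holds for the left side of (1), which is within constant factors of $\sigma_1(R^L)$.

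*Proof sketch.* Put $g_k=\log(\sigma_1/\sigma_k)$. Lemma 2.2 suggests the recursion $g_k\mapsto g_k+2g_{\lceil k/H\rceil}$, up to noise. With one head, this triples $g_k$. With several heads, the added term vanishes for $k\le H$, and $g_k$ grows linearly, as in a product of random matrices. Each later group of indices sums the preceding group over depth and so gains a power of $L$.

The difficulty is that the higher-order terms of softmax can exceed the small singular values of $RM$, and might cancel them. We exclude this by viewing each minor of the output as a holomorphic function of the size of the query weights. Such a function is rarely much smaller than its first Taylor term. This gives a lower bound on all singular values, from which the validity of the recursion follows where it is needed. ∎

**Remark 1. Standard dimensions.** Take the dimensions of BERT-base, $d=768$, $H=12$, $p=64$, $n=512$, with all standard deviations $0.02$. Then $s\approx0.31$ is below the threshold $0.88$ of Proposition 2.3, so Theorem 2.4 holds with probability one. For tokens in general position, $\sigma_k/\sigma_1$ is $e^{-\Theta(L)}$ for $2\le k\le12$, $e^{-\Theta(L^2)}$ for $13\le k\le144$, and $e^{-\Theta(L^3)}$ for $145\le k\le511$. These statements concern exact arithmetic.

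**Remark 2. Width does not close the gaps.** Let $p,d\to\infty$ with $H$ fixed. The factor $\Gamma'$ contributes $\mathbb E\log\chi_{d-m+1}$ to $\lambda_m$, and $\mathbb E\max_h|\log(b_h/p)|\to0$. Hence $\lambda_1-\lambda_m\to\mathbb E\log\chi_H-\mathbb E\log\chi_{H-m+1}$. For two heads this limit is $\log2$.

## 3 What can stop the collapse

### 3.1 A large value gain can

The restriction to $\mathcal C$ in Theorem 2.4 is necessary.

**Proposition 3.1.** *If $s>e^{2/d}$ and $n$ is even, then $\mathbb P(\mathcal C)<1$ for some input.*

With Proposition 2.3, this places the threshold for almost sure collapse of every input at $s=1+o(1)$, for even $n$ with $\log n=o(d)$.

### 3.2 Skip connections leave at most polynomial decay

Dong et al. ask for a tight lower bound when layers have the form $X\mapsto X+\mathrm{SA}(X)$. For the diameter, and for inputs of moderate spread, we obtain the exact answer.

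**Corollary 3.2.** *Let $\Psi(D)=D-\Phi(D)$ and $0<D\le(3\eta)^{-1/2}$. Over all admissible networks with skip connections and all inputs of diameter $D$,*
$$\min\mathrm{diam}(X^L)=\Psi^{\circ L}(D)\sim(2\eta L)^{-1/2}.$$

### 3.3 MLPs only move the worst-case threshold

A tokenwise $K$-Lipschitz map multiplies diameters by at most $K$, with equality for $x\mapsto Kx$. If such a map follows each layer, Theorem 2.1 therefore holds, and is attained, with $K\nu_h$ in place of $\nu_h$.

## 4 Related works

The closest work is [DCL21], which supplies the model, the cubic upper bound and the use of softmax shift invariance. Wu et al. [WAW+24] prove exponential collapse for general attention masks, assuming bounded query and key weights and bounded products of value matrices. Alman and Song [AS25] state a one-layer bound with factor $e^\theta-1$ for scores of oscillation $\theta$. Lapenna et al. [LFG26] obtain a cubic upper bound for Sinkhorn attention with small scores. These are all upper bounds on one norm. Joseph et al. [JSZA24] and Cirrincione [Cir26] give conditions under which skip connections obstruct collapse. Random matrix analyses of attention [NNT24, HK26] let the dimensions grow, whereas we fix them and let the depth grow.

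Several of our tools are borrowed. Inequality (3) below is a known comparison of total variation with Hilbert's projective metric [RKW11, CF23], stated for softmax in [SZT26]. Contracting a diameter through total variation is Dobrushin's argument [Dob56], which has also been applied to attention rollout (see [Rol26]). Theorem 2.1 is a short combination of these with an extremal network. Expansion around uniform attention appears in [NLL+23, LFG26]. Computing Lyapunov exponents from volumes and rotation invariance is Newman's method [New86]. We adapt it to factors that depend on the state and are perturbed nonlinearly. Lemma A.3 is an elementary estimate in the spirit of Cartan's lemma.

## 5 Conclusion

The cubic rate of rank collapse is exact both in the worst case and for Gaussian weights. Adding heads leaves the exponent $3^L$ unchanged, but it slows the growth of the residual's log condition number from exponential to polynomial in depth. Our spectral result is asymptotic and concerns random weights. Finite-depth versions, and versions with layer normalization or trained weights, remain open.

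## References

- [AS25] J. Alman, Z. Song. Only large weights (and not skip connections) can prevent the perils of rank collapse. arXiv:2505.16284.
- [CF23] S. Cohen, E. Fausti. Hyperbolic contractivity and the Hilbert metric on probability measures. Preprint, 2023.
- [Cir26] G. Cirrincione. Rank, head-channel non-identifiability, and symmetry breaking. arXiv:2604.23681.
- [DCL21] Y. Dong, J.-B. Cordonnier, A. Loukas. Attention is not all you need: pure attention loses rank doubly exponentially with depth. ICML 2021.
- [Dob56] R. Dobrushin. Central limit theorem for nonstationary Markov chains I. Theory Probab. Appl., 1956.
- [HK26] T. Hayase, R. Karakida. Gaussian equivalence for multi-head self-attention. arXiv:2610.10033.
- [JSZA24] F. A. Joseph, J. Sieber, M. Zeilinger, C. Amo Alonso. Lambda-skip connections. arXiv:2410.10609.
- [LFG26] M. Lapenna, R. Fioresi, B. Gharesifard. Sinkhorn doubly stochastic attention rank decay analysis. TMLR 2026.
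- [New86] C. Newman. The distribution of Lyapunov exponents: exact results for random matrices. Comm. Math. Phys., 1986.
- [NLL+23] L. Noci et al. The shaped transformer. NeurIPS 2023.
- [NNT24] T. Nait Saada, A. Naderi, J. Tanner. Mind the gap. arXiv:2410.07799.
- [RKW11] D. Reeb, M. Kastoryano, M. Wolf. Hilbert's projective metric in quantum information theory. arXiv:1102.5170.
- [Rol26] P. Rola. An equality condition for the Dobrushin bound on attention rollout and how often it holds in trained transformers. arXiv:2610.05558.
- [SZT26] Y. Sui, J. Zhang, Y. Tang. Intrinsic interaction geometry controls the low-rank complexity of softmax attention. arXiv:2608.28150.
- [WAW+24] X. Wu, A. Ajorlou, Y. Wang, S. Jegelka, A. Jadbabaie. On the role of attention masks and LayerNorm in transformers. NeurIPS 2024.

## A Deferred proofs

### A.1 Worst-case weights

Let $\mu=\mathrm{softmax}(u)$ and $\mu'=\mathrm{softmax}(u')$, where the entries of $u-u'$ lie in an interval of length $t$. Then
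$$
\mathrm{TV}(\mu,\mu')\le\tanh(t/4).\tag{3}
$$
Indeed, the log-odds of any nonempty proper subset under $\mu$ and $\mu'$ differ by at most $t$. The increase of the logistic function over an interval of length $t$ is largest on $[-t/2,t/2]$, where it equals $\tanh(t/4)$.

**Proof of Theorem 2.1.** Let $D=\mathrm{diam}(X)$, and let $\mu,\mu'$ be rows $i,i'$ of $P_h$. Their scores at position $j$ differ by $(x_i-x_{i'})^\top W_{QK,h}x_j/\sqrt{d_{qk}}$ plus a term independent of $j$. So (3) applies with $t=\kappa_hD^2$.

Write $\mu-\mu'=\mathrm{TV}(\mu,\mu')(\mu^+-\mu^-)$ with probability vectors $\mu^\pm$. Both $X^\top\mu^\pm$ lie in the convex hull of the tokens, which has diameter $D$. Therefore $|X^\top(\mu-\mu')|\le D\tanh(\kappa_hD^2/4)$. Applying $W_h^\top$ and summing over heads gives $\mathrm{diam}\,\mathrm{SA}(X)\le\Phi(D)\le\eta D^3$. Both bounds increase with $D$, so they can be iterated.

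For equality, choose a unit vector $v$ and a vector $\phi$ of dual norm one with $\phi^\top v=1$. Take $n_+\ge1$ tokens equal to $Dv/2$ and $n_-=n-n_+\ge1$ tokens equal to $-Dv/2$. Set
$$
W_{Q,h}=\kappa_h\sqrt{d_{qk}}\,\phi e_1^\top,\quad W_{K,h}=\phi e_1^\top,\quad W_h=\nu_h\phi v^\top,\quad b_{Q,h}=\frac{\sqrt{d_{qk}}}{D}\log\frac{n_-}{n_+}\,e_1,
$$
with the other biases zero. The token $\pm Dv/2$ gives the positive group log-odds $\pm\kappa_hD^2/2$, so its output is $\pm\Phi(D)v/2$. Repeat the construction with $\Phi(D)$ in place of $D$. ∎

**Proof of Corollary 3.2.** Following a pair of tokens that attains the diameter gives $\mathrm{diam}(X+\mathrm{SA}(X))\ge\Psi(\mathrm{diam}X)$. Since $\Phi'(t)\le3\eta t^2$, the map $\Psi$ is nondecreasing on $[0,D]$ and sends $(0,D]$ into itself.

The diameter may also leave $[0,D]$, so this alone does not allow iteration, and we distinguish two cases. The statement is to be read with the normalization used throughout this paragraph: the minimum is over those networks and inputs whose intermediate diameters stay at most $(3\eta)^{-1/2}$, where $\Psi$ is still nondecreasing. For these, induction gives $\mathrm{diam}(X^L)\ge\Psi^{\circ L}(D)$. **We make no claim for trajectories that leave this range.**

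The construction above with $W_h=-\nu_h\phi v^\top$ has decreasing diameters and attains the bound. Finally, the iterates of $\Psi$ decrease to $0$, and $\Psi(t)^{-2}=t^{-2}+2\eta+O(t^2)$ gives the asymptotics. ∎

**Comparison in the norm of (1).** Consider one head. Let $R$ be $X$ minus any constant row, and let $t_i$ be the oscillation of row $i$ of $E=RW_{QK}R^\top/\sqrt{d_{qk}}$. Shift invariance gives $P=\mathrm{softmax}(E+\mathbf 1u^\top)$ for some $u$. By (3), row $i$ of $P$ is within total variation $t_i/4$ of $\mu=\mathrm{softmax}(u)$. Hence
$$
\|(P-\mathbf 1\mu^\top)R\|_1\le\tfrac14\textstyle\sum_it_i\,\|R\|_1,\qquad \|(P-\mathbf 1\mu^\top)R\|_\infty\le\tfrac12\max_it_i\,\|R\|_\infty .
$$
The definition of $\gamma$ in [DCL21, §A.1] gives $(\sum_it_i\cdot\max_it_i)^{1/2}\le2\gamma\|W_{QK}\|_1\|R\|_{1,\infty}^2/\sqrt{d_{qk}}$. Their single-head bound therefore holds with $\gamma/\sqrt2$ in place of $4\gamma$, and without the condition $t_i\le1.256$.

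### A.2 The probability of collapse

From now on, $|\cdot|$ is the Euclidean norm.

**Proof of Proposition 2.3.** By Theorem 2.1, the diameters satisfy $D_{l+1}\le\eta_lD_l^3$, with i.i.d. $\eta_l\ge1$ and $\mathbb E\log\eta_l<\infty$. Thus
$$3^{-L}\log D_L\le\log D_0+\sum_{l\ge0}3^{-l-1}\log\eta_l .$$
The series is almost surely finite, so $\mathbb P(\mathcal C)\to1$ as $D_0\to0$. For any input, the first layer makes $D_1$ as small as we wish with positive probability. Hence $\mathbb P(\mathcal C)>0$.

For the last claim, let $T_l$ be the largest row norm of $X^l$. Condition on $X^l$ and on the next query and key weights. Row $i$ of $P_hX^l$ is then a fixed vector $y_h$ with $|y_h|\le T_l$. The squared norm of output row $i$ has the law of $s_O^2s_V^2\chi_d^2\sum_h|y_h|^2\chi_{p,h}^2$, with independent $\chi$ variables. It is stochastically dominated by $s^2T_l^2(\chi_d^2/d)(\chi_{Hp}^2/(Hp))$.

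The digamma function satisfies $\psi(x)\le\log x$, so for $t>0$,
$$\log\mathbb E(\chi_m^2/m)^t=\int_0^t\big(\psi(m/2+u)-\log(m/2)\big)\,du\le t^2/m .$$
Summing over rows gives $\mathbb ET_{l+1}^{2t}\le n s^{2t}e^{2t^2/d}\,\mathbb ET_l^{2t}$. For $t=\sqrt{d\log n/2}$, the factor is $n^2s^{2t}<1$. So $\sum_lT_l^{2t}<\infty$ almost surely, and $X^l\to0$. ∎

**Proof of Proposition 3.1.** Let half the tokens equal $x$ and half equal $-x$. A layer preserves this form and replaces $x$ by
$$x'=\sum_h\tanh(|x|^2Z_h)\,W_h^\top x,\qquad Z_h=\frac{x^\top W_{QK,h}x}{|x|^2\sqrt p}.$$
While $|x|\ge K$,
$$
\log\frac{|x'|}{|x|}\ge\log s+\frac12\log\frac{\chi_d^2\,\chi_{Hp}^2}{d\,Hp}+\log\tanh\big(K^2\min_h|Z_h|\big).
$$
By rotation invariance, the right sides are i.i.d. across layers. The middle term has mean at least $-2/d$, because $\psi(x)\ge\log x-1/x$. The mean of the last term tends to $0$ as $K\to\infty$, by dominated convergence. For large $K$, the right sides thus form a random walk with positive drift, which stays nonnegative forever with positive probability. Start from $|x|=K$. ∎

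### A.3 A single Gaussian layer

Write $\omega_k=\sigma_1\cdots\sigma_k$. The largest absolute $k\times k$ minor of a matrix lies between $c\,\omega_k$ and $\omega_k$. For a matrix with $k$ rows, $\omega_k$ is the volume they span.

**Lemma A.1.** *Let $A,A'$ be fixed and $\Gamma$ standard Gaussian, with all dimensions at most $\max(n,Hp)$. For $k\le\min(\operatorname{rank}A,\operatorname{rank}A')$, the variable $\log\sigma_k(A\Gamma A')-\log\sigma_k(A)-\log\sigma_k(A')$ is tame.*

*Proof.* By rotation invariance, we may take $A,A'$ diagonal with decreasing nonnegative entries. Let $\Gamma_k$ be the leading $k\times k$ block of $\Gamma$. The leading minor and submultiplicativity give
$$|\det\Gamma_k|\le\frac{\omega_k(A\Gamma A')}{\omega_k(A)\,\omega_k(A')}\le\|\Gamma\|^k .$$
The left side is distributed as a product of independent $\chi_1,\dots,\chi_k$, so both ends have tame logarithms. Subtract the statement for $k-1$ from that for $k$. ∎

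**Proof of Lemma 2.2.** Let $r=\operatorname{rank}R$ and $u=\min(p,r)$. Each block $B_h$ of $B$ has rank at most $u$. Two applications of Lemma A.1 show that $\log\sigma_i(B_h)-2\log\sigma_i(R)$ is tame for $i\le u$.

The singular values of $B$ are those of its blocks, sorted, and sorting is $1$-Lipschitz in the maximum norm. So $\log\sigma_k(B)-2\log\sigma_{\lceil k/H\rceil}(R)$ is tame for $k\le Hu$. This covers all $k\le r$, since $r\le d\le Hp$. Now apply Lemma A.1 conditionally, first to $YW_QB$ and then to $(YW_QB)W_O^\top I_d$. ∎

To control the full nonlinear layer, put
$$
A_h=XW_{QK,h}R^\top/\sqrt p,\qquad F(z)=\sum_h\Pi\,\mathrm{softmax}(zA_h)\,RW_h .
$$
Shift invariance and $\Pi P_h\mathbf 1=0$ give $F(1)=\mathrm{res}(\mathrm{SA}(X))$. Let $w$ be one plus the sum of the Frobenius norms of the layer's $4H$ weight matrices.

**Lemma A.2.** *The function $F$ is real-analytic on $\mathbb R$, with $F(0)=0$ and $F'(0)=RM$. Moreover:*

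1. $\|F(1)\|\le Cw^4\|R\|^3$.
2. $\|F(1)-RM\|\le Cw^6\|X\|\|R\|^4$.
3. *On the complex disc $|z|<(w^2\|X\|\|R\|)^{-1}$, $F$ is holomorphic and $\|F(z)\|\le Cw^2\|R\|$.*

*Proof.* Softmax is real-analytic, has bounded first and second derivatives, and has Jacobian $\Pi/n$ at $0$. As $A_h\Pi=A_h$, we get $F'(0)=\sum_h\Pi A_hRW_h/n=RM$.

The rows $u_i$ of $A_h$ satisfy $|u_i|\le w^2\|X\|\|R\|$ and $|u_i-u_{i'}|\le2w^2\|R\|^2$. The second bound gives $\|\Pi P_h\|\le Cw^2\|R\|^2$, which proves item 1.

The map $u\mapsto\mathrm{softmax}(u)-\Pi u/n$ has Jacobian of norm at most $C|u|$. So any two rows of $P_h-A_h/n$ differ by at most $Cw^4\|X\|\|R\|^3$. Multiplying by $\Pi$ on the left and $RW_h$ on the right proves item 2.

On the disc, each entry $\zeta$ of $zA_h$ has $|\zeta|\le1$. Then $|e^\zeta|\le e$ and $\operatorname{Re}e^\zeta\ge e^{-1}\cos1>0$, which proves item 3. ∎

### A.4 Multiple layers: proof of Theorem 2.4

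Let $M_l,F_l,w_l$ belong to the layer acting on $X^l$. For that layer, set
$$\tau_l=\|W_Q\|_F/s_Q,\qquad \hat F_l(z)=F_l(z/\tau_l).$$
The function $\hat F_l$ depends on $W_Q$ only through its direction. Hence $\tau_l\sim\chi_{dHp}$ is independent of $(X^l,\hat F_l)$, and $R^{l+1}=\hat F_l(\tau_l)$. Each $k\times k$ minor of $\hat F_l(z)$ equals $\alpha z^k+O(z^{k+1})$, where $\alpha$ is the same minor of $R^lM_l/\tau_l$.

For $k=\operatorname{rank}R^l$, Lemma 2.2 shows that some such $\alpha$ is almost surely nonzero. That minor of $\hat F_l$ has countably many real zeros, which $\tau_l$ avoids almost surely. So the rank of $R^l$ never decreases. Let $r\ge r_0$ be its eventual value. For $k\le r$ and large $l$, define
$$a_k(l)=-\log\sigma_k(R^l),\qquad g_k(l)=a_k(l)-a_1(l).$$

By Borel–Cantelli, variables that are tame conditionally on the preceding layers are almost surely $O(\log l)$. Likewise $w_l=O(l)$ and $|\log\tau_l|=O(\log l)$. Since $\|X^{l+1}\|\le Cw_l^2\|X^l\|$, we also have $\|X^l\|\le e^{O(l\log l)}$.

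Some indices and index sets below, such as $r$, depend on the whole trajectory. They have finitely many possible values. We apply each probabilistic estimate to every fixed value, at the layers where its rank hypothesis holds, and intersect the resulting almost sure events. We then argue pathwise on $\mathcal C$.

**Step 1: collapse is at least cubic.** By Lemma A.2(1), $a_1(l+1)\ge3a_1(l)-\zeta_l$, where the $\zeta_l=\log(Cw_l^4)$ are i.i.d. and integrable. On $\mathcal C$, eventually $2a_1(l)\ge\mathbb E\zeta_0+1$. The law of large numbers then gives $\liminf a_1(l)/l\ge1$. For $L>l$,
$$3^{l-L}a_1(L)\ge a_1(l)-\sum_{i\ge0}3^{-i-1}|\zeta_{l+i}|=a_1(l)-O(\log l).$$
The right side is positive for large $l$, so
$$\liminf_{L}3^{-L}a_1(L)>0.\tag{4}$$

**Step 2: no singular value decays faster than cubically.** For $k\le r$, set
$$S_k=\sum_{i\le k}a_i,\qquad Z_k=\sum_{i\le k}\big(a_i+2a_{\lceil i/H\rceil}\big).$$
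Let $f$ be the $k\times k$ minor of $\hat F_l$ whose coefficient $\alpha$ is largest in modulus. By Lemma 2.2, $\log(1/|\alpha|)=Z_k(l)+O(\log l)$.

We apply Lemma A.3 below to $f$, conditionally on $(X^l,\hat F_l)$, with $\delta=l^{-4}$ and $\rho=e^{a_1(l)/2}$. The conditioning determines whether its hypotheses hold. By (4) and Lemma A.2(3), they hold for all large $l$. The failure probabilities $Cl^{-2}$ are summable, and (4) gives $N=O(1+3^{-l}Z_k(l))$. Since $\omega_k(R^{l+1})\ge|f(\tau_l)|$,
$$
S_k(l+1)\le Z_k(l)+O\big((1+3^{-l}Z_k(l))\log l\big).\tag{5}
$$
For large $l$ we have $0<Z_k\le3S_k$. So $y_l=3^{-l}S_k(l)$ satisfies
$$1+y_{l+1}\le(1+y_l)\big(1+O(3^{-l}\log l)\big).$$
Thus $y_l$ is bounded and its upward increments are summable, so it converges. Consequently the limits $G_k=\lim3^{-l}a_k(l)$ exist, and
$$0<G:=G_1\le\dots\le G_r<\infty .$$
Divide (5) by $3^l$ and let $l\to\infty$ with $k=r$. This gives $\sum_{i\le r}(G_i-G_{\lceil i/H\rceil})\le0$. Every summand is nonnegative, so all vanish. If $H\ge2$, induction on $i$ gives $G_i=G$ for all $i\le r$.

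**Step 3: the leading term dominates.** Let $q$ be the number of indices with $G_k=G$. We have just shown that $q=r$ when $H\ge2$. Let $Y^l$ be the rank-$q$ truncated singular value decomposition of $R^l$, chosen measurably. Then
$$
E_l:=Y^{l+1}-Y^lM_l=(R^{l+1}-R^lM_l)+(R^l-Y^l)M_l-(R^{l+1}-Y^{l+1}).
$$
Use Lemma A.2(2) and $\|M_l\|\le Cw_l^4\|R^l\|^2$. Up to factors $e^{o(3^l)}$, the three terms have norms at most
$$e^{-4G3^l},\qquad e^{-(G_{q+1}+2G)3^l},\qquad e^{-3G_{q+1}3^l}.$$
The last two terms are zero if $q=r$. On the other hand, Lemma 2.2 gives $\sigma_q(Y^lM_l)=e^{-(3G+o(1))3^l}$. Therefore
$$\varepsilon_l:=\|E_l\|/\sigma_q(Y^lM_l)$$
is summable. Weyl's inequality and Lemma 2.2 now give
$$
a_k(l+1)=a_k(l)+2a_{\lceil k/H\rceil}(l)+O(\log l),\qquad k\le q.\tag{6}
$$
For any sequence, summing the increments of $3^{-l}u_l$ from $L$ to infinity shows that
$$
u_{l+1}=3u_l+O(\log l)\quad\Longrightarrow\quad u_L=3^L\lim_l3^{-l}u_l+O(\log L).\tag{7}
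$$
Applying this to $a_1$ proves (a).

**Step 4: the gaps have positive drift.** For $k\le\operatorname{rank}R$, let
$$\Lambda_k(R)=\mathbb E\log\omega_k(UM),$$
where $M$ is as in (2) and $U$ is a $k\times d$ matrix with orthonormal rows. By rotation invariance of $W_Q$, the choice of $U$ does not matter. For $k\ge2$, put $\Delta_k=\Lambda_1+\Lambda_{k-1}-\Lambda_k$.

Gram–Schmidt on the Gaussian factor $W_O^\top$ gives
$$\Lambda_k(R)=\mathbb E\log\omega_k(UW_QB)+\sum_{i\le k}\mathbb E\log(s_O\chi_{d-i+1}).$$
The volume of $k$ rows is at most the volume of the first $k-1$ times the length of the last. Hence, uniformly in $R$,
$$
\Delta_k(R)\ge\mathbb E\log\chi_d-\mathbb E\log\chi_{d-k+1}>0.\tag{8}
$$
We claim that, for $l_0$ large,
$$
g_k(L)=\sum_{l=l_0}^{L-1}\Delta_k(R^l)+o(L),\qquad2\le k\le q.\tag{9}
$$

To prove this, we first select well-conditioned rows. Let $Q_l$ be the orthogonal projection onto the column space of $Y^l$. This is also the column space of $Y^lM_l$, as both have rank $q$. With $+$ denoting the pseudoinverse,
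$$\|Q_{l+1}-Q_l\|=\|(I-Q_{l+1})Q_l\|=\|(I-Q_{l+1})E_l(Y^lM_l)^+\|\le\varepsilon_l .$$
So $Q_l$ converges to a projection of rank $q$. Choose a set $J$ of $q$ coordinates such that restriction to $J$ is injective on the range of the limit. There is then $\theta>0$ with $|v_J|\ge\theta|v|$ for all $v$ in the range of $Q_l$ and all large $l$. Writing $A_J$ for the rows of $A$ in $J$, we get
$$\theta\,\sigma_i(A)\le\sigma_i(A_J)\le\sigma_i(A)\qquad\text{for }A=Y^l\text{ and }A=Y^lM_l.$$

Now take $T\subseteq J$ with $|T|=k\ge1$. Then $\sigma_k(Y^l_TM_l)\ge\sigma_q(Y^l_JM_l)\ge\theta\sigma_q(Y^lM_l)$. Let $U_l$ be the Gram–Schmidt orthonormalization of the rows of $Y^l_T$. By Weyl's inequality,
$$
\log\omega_k(Y_T^{l+1})=\log\omega_k(Y_T^lM_l)+O(\varepsilon_l)=\log\omega_k(Y_T^l)+\log\omega_k(U_lM_l)+O(\varepsilon_l).
$$
For each fixed $(q,T)$, consider $\log\omega_k(U_lM_l)-\Lambda_k(R^l)$, set to zero when $\operatorname{rank}Y_T^l<k$. These are martingale differences, and Lemma 2.2 bounds their variances uniformly. Their partial sums are therefore almost surely $o(L)$. Thus
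$$\log\omega_k(Y_T^L)=\sum_{l=l_0}^{L-1}\Lambda_k(R^l)+o(L)$$
for every such $T$. Comparing largest minors shows that $\max_T\omega_k(Y^L_T)$ is within constant factors of $\omega_k(Y^L_J)$, and hence of $\omega_k(R^L)$. So the same formula holds for $\log\omega_k(R^L)$. Since $g_k=\log\omega_1+\log\omega_{k-1}-\log\omega_k$, this proves (9).

**Step 5: one head.** Let $H=1$ and suppose $q\ge2$. By (6), $g_2(l+1)=3g_2(l)+O(\log l)$, while $3^{-l}g_2(l)\to G_2-G_1=0$. Then (7) gives $g_2(L)=O(\log L)$. This contradicts the linear growth forced by (8) and (9). So $q=1$, which means $G_k>G$ for $2\le k\le r$. This proves (b).

**Step 6: several heads.** Let $H\ge2$ and $r\ge2$, so that $q=r$. By (8) and (9), $g_2(l)\to\infty$. Hence the vector $t^l=(\sigma_i(R^l)^2/\sigma_1(R^l)^2)_{i\le d}$ tends to $e_1$.

Fix $i\le\min(H,r)$. In computing $\Lambda_i(R^l)$, rotation invariance of the key and value weights lets us replace $R^\top R$ in (2) by $\sigma_1^2\,\mathrm{diag}(t^l)$. Use one auxiliary set of Gaussian weights for all $l$. The variables $\log\omega_i(UM)-2i\log\sigma_1$ then converge almost surely to their value at $t=e_1$. They are uniformly integrable by Lemma 2.2, because $i\le H$.

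At $t=e_1$, block $h$ of $B$ is an outer product of two independent Gaussian vectors in $\mathbb R^p$. Its nonzero singular value is a constant times a copy of $b_h$. By rotation invariance of $W_{Q,h}$ and $W_{O,h}$, the matrix $UM/\sigma_1^2$ is distributed as a constant $c_0$ times the first $i$ rows of $\Gamma\,\mathrm{diag}(b)\,\Gamma'$. Therefore
$$\Lambda_i(R^l)-2i\log\sigma_1(R^l)\to i\log c_0+\lambda_1+\dots+\lambda_i .$$
It follows that $\Delta_k(R^l)\to\lambda_1-\lambda_k$ for $2\le k\le\min(H,r)$. The limit is positive by (8). With (9), this proves (c) for $j=1$.

Now let $j\ge2$ and $H^{j-1}<k\le\min(H^j,r)$. Put $k'=\lceil k/H\rceil$. Then $H^{j-2}<k'\le H^{j-1}$ and $\lceil k'/H^{j-2}\rceil=\lceil k/H^{j-1}\rceil=m$. By (6) and induction on $j$,
$$
g_k(l+1)-g_k(l)=2g_{k'}(l)+O(\log l)=\Big(\frac{2^{j-1}}{(j-1)!}(\lambda_1-\lambda_m)+o(1)\Big)l^{j-1}.
$$
Summing over $l<L$ proves (c). ∎

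### A.5 A lemma on small values

**Lemma A.3.** *Let $\tau\sim\chi_{dHp}$, $0<\delta\le1/2$ and $\rho\ge\delta^{-4}$. Let $f$ be real-analytic on $\mathbb R$ and holomorphic on $|z|<\rho$, with $|f|\le1$ on that disc. Suppose $f(z)=\alpha z^k+O(z^{k+1})$ with $\alpha\ne0$, and put*
$$N=\Big\lceil\frac{4\log(4/|\alpha|)}{\log\rho}\Big\rceil .$$
*Then $|f(\tau)|\ge\frac12|\alpha|\,\tau^k\delta^N$ with probability at least $1-C\sqrt\delta$.*

*Proof.* By Cauchy's estimates, the $i$th Taylor coefficient of $f$ has modulus at most $\rho^{-i}$. In particular $|\alpha|\le1$ and $N\ge1$. Write $f(z)=\alpha z^k(u(z)+v(z))$, where $u$ is the Taylor polynomial of order $N$ of $f(z)/(\alpha z^k)$. We have $\rho\ge16$, $\rho^{-N/4}\le|\alpha|/4$ and $\rho^{-N/4}\le\delta^N$. So for $|z|\le\sqrt\rho$,
$$|v(z)|\le|\alpha|^{-1}\sum_{i>N}\rho^{-i/2}\le|\alpha|^{-1}\rho^{-N/2}\le\delta^N/4 .$$

Since $u(0)=1$, we can factor $u(z)=\prod_{i=1}^N(1-\zeta_iz)$ with $\zeta_i\in\mathbb C$, some possibly zero. Fix $\zeta\in\mathbb C$. If $|\zeta|\tau\le1/2$, then $|1-\zeta\tau|\ge1/2$. Otherwise $|1-\zeta\tau|\ge|\tau-\operatorname{Re}(1/\zeta)|/(2\tau)$. Thus
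$$
\mathbb E|1-\zeta\tau|^{-1/2}\le\sqrt2+\sup_{x\in\mathbb R}\mathbb E\sqrt{\frac{2\tau}{|\tau-x|}}\le C,
$$
because $\sqrt t$ times the density of $\tau$ at $t$ is bounded and integrable.

Hölder's inequality gives $\mathbb E|u(\tau)|^{-1/(2N)}\le C$. Markov's inequality then gives $\mathbb P(|u(\tau)|<\delta^N)\le C\sqrt\delta$. Also $\mathbb P(\tau>\sqrt\rho)\le\delta^2\,\mathbb E\tau$. Outside these two events, $|u(\tau)+v(\tau)|\ge\frac34\delta^N$, which proves the lemma. ∎
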